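# Locally Private Testing against Coalitions that Learn from Their Own Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that collects data under local differential privacy can be misled by a small coalition of users. For one-round protocols the damage is well understood, and the coalition can inflict it without knowing anything about the population. We ask whether interaction helps against such a coalition, which has to learn the population from its members' data and from the public messages. For uniformity testing, we determine the optimal separation up to logarithmic factors, over sequentially interactive protocols with any number of rounds, provided the coalition is somewhat larger than the alphabet. A second round can improve the separation by the fourth root of the alphabet size, and further rounds gain at most logarithmic factors. The advantage disappears once the coalition's pooled histogram is as accurate as the server's own estimate.

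## 1 Introduction

Local differential privacy lets a server study a population without seeing anyone's raw data. Each message carries only a faint signal, which the server must amplify. It thereby also amplifies the messages of users who do not follow the protocol.

A natural defense is to double-check: the server forms a guess from one group of users and verifies it on another. A coalition can defeat this check if it knows enough about the population to anticipate the result. The value of interaction therefore depends on what the coalition can learn.

**Manipulation in Local Privacy.** Cheu et al. (2021) study the following problem. Each of $n$ users holds a sample from a distribution $p$ on $d$ symbols and sends one $\varepsilon$-private message. Up to $m$ users send arbitrary messages instead. The server must decide whether $p$ is uniform or at $\ell_1$ distance at least $\rho$ from uniform. Write
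$$s:=\frac1{\varepsilon\sqrt n},\qquad \tau:=\frac m{\varepsilon n}.$$
For one-round protocols, the smallest achievable $\rho$ is $(s+\tau)\sqrt d$ up to a logarithmic factor. Their test withstands attackers who know $p$, while their attack uses no knowledge of the data. In one round, the attacker's knowledge is thus irrelevant.

Their work leaves open whether interactive protocols resist manipulation better. We address this question for uniformity testing, against coalitions that do not know in advance which symbols are over- or under-represented.

**Contributions.** The answer is governed by two estimation errors,
$$e_S:=\tau\sqrt d+sd,\qquad e_C:=\sqrt{d/m}.$$
Up to logarithms, $e_S$ is the $\ell_1$ error with which the server can estimate $p$ under attack (Cheu et al., 2021). The quantity $e_C$ is the error of the coalition's pooled histogram. We show that the optimal separation is, up to logarithmic factors,
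$$\rho_0:=s\sqrt d+\sqrt{\tau e_S}+\tau\sqrt d\,\min\Big\{1,\sqrt{e_S/e_C}\Big\}.\tag{1}$$

First, we give an efficient two-round test with one-bit messages and separation $O(\rho_0)$, for all parameter values. It can beat every one-round test by a factor $d^{1/4}$, up to logarithms. Without manipulation, interaction is known to bring no gain over public coins for this problem.

Second, we give a matching attack on sequentially interactive protocols with any number of rounds. The lower bound holds when $m\ge Cd\log n$ or $m\le\sqrt n$. In particular, it covers every coalition size when $d\le\sqrt n/(C\log n)$.

## 2 Related Work

Acharya et al. (2021) sharpen the lower bounds of Cheu et al. (2021) for an adversary that selects its victims after seeing their messages. Chhor and Sentenac (2023) treat estimation from corrupted batches. These works concern non-interactive protocols. Li et al. (2023) study contamination that occurs before privatization, which behaves differently.

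In the absence of manipulation, Acharya et al. (2019) obtain separation $s\sqrt d$ in one round by querying random subsets. Amin et al. (2020), Berrett and Butucea (2020), and Acharya et al. (2022) show that sequential interaction cannot improve on this. Our test uses the random-subset test as a component. It also uses the scheme of Berrett and Butucea, in which a second group of users evaluates an estimate built from the first. What we add is a bounded query suited to corrupted estimates, and an analysis of how far the coalition can correlate that query with the truth.

The attacker's information matters elsewhere too. Deng et al. (2021) separate data-oblivious from data-aware poisoning, and Canonne et al. (2023) separate oblivious from adaptive contamination in Gaussian mean testing. Gauthier et al. (2025) let a collective estimate its strategy against a classifier from its pooled data. Our attack uses such an estimation step.

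The lower bound also relies on moment matching (Lepski et al., 1999), on multiplicative updates with comparator-dependent regret (Kivinen and Warmuth, 1997; Streeter and McMahan, 2012), and on deriving martingale inequalities from regret bounds (Rakhlin and Sridharan, 2017).

## 3 Interactive Testing under Manipulation

We first describe the model, then the test, and finally the attack.

### 3.1 Setting

The users hold i.i.d. samples $X_1,\dots,X_n$ from a distribution $p$ on $[d]$. We assume $d\ge2$, $n\ge22$, $1\le m\le n$ and $0<\varepsilon\le1$.

**Notation.** The uniform distribution is $u$. We write $v\cdot z=\sum_jv_jz_j$, and $\langle v,z\rangle=v\cdot z/d$ on $\mathbb R^d$. For a random variable, $\|Y\|_{(q)}=(\mathbb E|Y|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**The server.** In each round the server draws public coins and selects some users who have not yet spoken. It assigns each of them a randomizer $Q$ with $Q(y|x)\le e^\varepsilon Q(y|x')$ for all $x,x',y$. These choices may depend on the whole public record. The selected users reply simultaneously, and the replies are published. At the end, the server accepts or rejects. We use the notation of discrete messages; for general messages, replace probabilities by densities.

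**The coalition.** An attack selects at most $m$ users at the outset, independently of the data and of the server's coins. The coalition knows the protocol, pools its members' data, and sees the public record, including the coins of the current round. Its replies are arbitrary. As in Cheu et al. (2021), it chooses them before seeing the honest replies of the same round.

**Definition 3.1 (Separation).** A protocol has *separation* $\rho$ if the following hold for every attack.

1. When $p=u$, it accepts with probability at least $3/4$.
2. For every $p_0$ with $\|p_0-u\|_1\ge\rho$, it rejects with probability at least $3/4$ when $p$ is obtained from $p_0$ by a uniformly random, undisclosed permutation of the symbols.

The attack may be tailored to $p_0$. The coalition may therefore know the list of probabilities, but it must learn which symbol carries which. Without manipulation, this definition is equivalent to the usual worst-case one, because the server can permute the symbols itself.

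### 3.2 A two-round test

Let $\kappa=\tanh(\varepsilon/2)$. A user who is *asked* a query $v\in[-1,1]^d$ replies with a sign $y_i$ of mean $\kappa v(X_i)$. This is $\varepsilon$-private. The server reads any invalid reply as $+1$.

Let $D=\lfloor d/2\rfloor$. For $z\in[-1,1]^D$, define the query $z^\pm$ by $z^\pm(2l-1)=z_l$ and $z^\pm(2l)=-z_l$, with $z^\pm(d)=0$ if $d$ is odd.

**Definition 3.2 (Verification test).** Form 22 disjoint groups of $n'=\lfloor n/22\rfloor$ users.

- *Round 1.* Each of groups 1 to 20 is asked its own uniformly random query in $\{\pm1\}^d$. Each user $i$ of group 21 is asked $\sigma_i^\pm$, for independent uniform $\sigma_i\in\{\pm1\}^D$. From this group the server computes $\hat g=\frac1{\kappa n'}\sum_iy_i\sigma_i$.
- *Round 2.* Group 22 is asked $\varphi(\hat g)^\pm$, where $\varphi(x)=x/(a+|x|)$ acts coordinatewise and $a=e_S/d$.
- *Decision.* For each group other than 21, with query $v$, compute $\hat v=\frac1{\kappa n'}\sum_iy_i-v\cdot u$. Reject if some $|\hat v|$ exceeds $\Delta:=(2m+50\sqrt{n'})/(\kappa n')$.

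**Theorem 3.3 (Upper bound).** *The verification test has separation $C\rho_0$.*

Proofs are given in Appendix B. The three terms of (1) have distinct origins. The first is the cost of privacy alone.

The second is the cost of *masking*. The first round sees the deviation $p-u$ through an error of size $e_S$. If this error is unrelated to the deviation, the second query has true bias of order $\rho^2/e_S$. That bias must exceed the amount $\tau$ by which the coalition can move one answer.

The third is the cost of the coalition's *learning*. Wherever its data reveal the sign of $p_j-u_j$, the coalition can steer the second query the wrong way. Groups 1 to 20 already detect $\|p-u\|_2\gg\tau$. For smaller deviations, steering removes a bias of order at most $\tau^2d/e_C$.

### 3.3 Attacks on many rounds

Additional rounds might let the server find the mask and remove it. To prevent this, the coalition withdraws whatever part of its mask the server has learned.

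For a randomizer $Q$, let $Qu$ be the law of the reply to a uniform input, and put $f^y(x)=Q(y|x)/Qu(y)-1$. Then
$$\|f^y\|_\infty\le2\varepsilon,\qquad \sum_xf^y(x)=0,\qquad \mathbb E_{y\sim Qu}f^y=0.\tag{2}$$

**Definition 3.4 (Recentered masking strategy).** Each user joins the coalition independently with probability $\gamma=m/(2n)$. If more than $m$ would join, there is no attack. The coalition holds a vector $W\in\mathbb R^d$, and computes a vector $M_t$ from the public record before round $t$. A member assigned $Q$ in that round replies $y$ with probability proportional to
$$Qu(y)\,\big(1+\langle f^y,W-M_t\rangle/\gamma\big)_+ .$$

**Theorem 3.5 (Lower bound).** *Suppose that $m\ge Cd\log n$ or $m\le\sqrt n$. If a protocol with any number of rounds has separation $\rho$, then*
$$\rho\ge\frac{c\,\min\{1,\rho_0\}}{\log^{11}n}.$$

The hard distribution has a small deviation on every symbol, which the coalition never estimates. It may also have a few large deviations, which the coalition reads from its pooled data. The coalition correlates its mask with the large deviations so that the two parts nearly cancel in every query the server can form. The vector $M_t$ is the server's posterior mean of the masked signal.

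## 4 Comparative Analysis

The one-round rate of Cheu et al. (2021) is unchanged under Definition 3.1. We record this in our notation and verify it in Appendix B.3.

**Proposition 4.1 (One round).** *Some one-round protocol has separation $C(s+\tau)\sqrt d$. None has separation below $c\min\{1,(s+\tau)\sqrt d\}/\log^4n$.*

Dividing this rate by (1) gives the value of interaction.

**Corollary 4.2.** *Suppose $\max\{\sqrt n,Cd\log n\}\le m\le\varepsilon n/\sqrt d$. Up to logarithmic factors, the best one-round separation exceeds the best interactive separation by the factor*
$$\max\bigg\{1,\ \min\Big\{d,\ \frac{m^2}n,\ \frac{\varepsilon^2n^2}{m^3},\ \frac{\varepsilon^2n}{md}\Big\}^{1/4}\bigg\}.$$

For example, with $\varepsilon=1$, $d=n^{1/5}$ and $m=n^{3/5}$, the factor is $d^{1/4}$.

The last two entries of the minimum express the comparison between $e_S$ and $e_C$. In the range of the corollary, interaction loses its advantage once
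$$m\gtrsim\min\{(\varepsilon n)^{2/3},\ \varepsilon^2n/d\}.$$
A coalition of this size is, up to logarithmic factors, as harmful as one that is told $p$.

## 5 Discussion

Against one-round tests, a coalition gains essentially nothing from knowing the population. With two rounds, its knowledge determines the rate, and its pooled data are the source of that knowledge.

Our lower bound has three limitations. It does not cover protocols in which a user speaks repeatedly. It leaves the range $\sqrt n<m<Cd\log n$ open, which is nonempty only for large alphabets. Finally, we have not optimized its logarithmic factors or the running time of the attack.

The analysis of our test uses the simultaneity of the first-round replies. A deployment should keep these replies sealed until the round has closed.

## References

- Acharya, J., Canonne, C., Freitag, C., and Tyagi, H. Test without trust: Optimal locally private distribution testing. *AISTATS*, 2019.
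- Acharya, J., Canonne, C., Liu, Y., Sun, Z., and Tyagi, H. Interactive inference under information constraints. *IEEE Trans. Inf. Theory*, 2022.
- Acharya, J., Sun, Z., and Zhang, H. Robust testing and estimation under manipulation attacks. *ICML*, 2021.
- Amin, K., Joseph, M., and Mao, J. Pan-private uniformity testing. *COLT*, 2020.
- Berrett, T. and Butucea, C. Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. *NeurIPS*, 2020.
- Burkholder, D. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 1988.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Canonne, C., Hopkins, S., Li, J., Liu, A., and Narayanan, S. The full landscape of robust mean testing. *FOCS*, 2023.
- Cheu, A., Smith, A., and Ullman, J. Manipulation attacks in local differential privacy. *IEEE S&P*, 2021.
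- Chhor, J. and Sentenac, F. Robust estimation of discrete distributions under local differential privacy. *ALT*, 2023.
- Deng, S., Garg, S., Jha, S., Mahloujifar, S., Mahmoody, M., and Thakurta, A. A separation result between data-oblivious and data-aware poisoning attacks. *NeurIPS*, 2021.
- Gauthier, E., Bach, F., and Jordan, M. I. Statistical collusion by collectives on learning platforms. *ICML*, 2025.
- Kivinen, J. and Warmuth, M. Exponentiated gradient versus gradient descent for linear predictors. *Inf. Comput.*, 1997.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- Li, M., Berrett, T., and Yu, Y. On robustness and local differential privacy. *Ann. Statist.*, 2023.
- Rakhlin, A. and Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.
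- Streeter, M. and McMahan, H. B. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Lemmas

**Lemma A.1 (Known facts).**

(a) *(Paley–Zygmund.) For uniform $\sigma\in\{\pm1\}^d$, $\mathbb P(|\sigma\cdot h|\ge\|h\|_2/2)\ge3/16$.*

(b) *(Vershynin, 2018, Section 4.4.) An $m\times D$ matrix of independent uniform signs has expected squared operator norm at most $C(m+D)$.*

(c) *(Chernoff.) If $Y$ is binomial and $x\ge6\,\mathbb EY$, then $\mathbb P(Y\ge x)\le2^{-x}$.*

(d) *(Burkholder, 1988.) For martingale differences $Y_j$ and $q\ge2$, $\|\sum_jY_j\|_{(q)}\le(q-1)\|(\sum_jY_j^2)^{1/2}\|_{(q)}$.*

(e) *(Gaussian concentration and Caffarelli, 2000.) Let $V$ have density proportional to $e^{-\|V\|_2^2/4}$ times a log-concave function, which may vanish outside a convex set. Then $\|F(V)-\mathbb EF(V)\|_{(q)}\le C\sqrt q$ for all 1-Lipschitz $F$ and $q\ge1$.*

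(f) *(Amin et al., 2020; Acharya et al., 2022.) Without manipulation, every sequentially interactive $\varepsilon$-private uniformity test has separation at least $c\min\{1,s\sqrt d\}$.*

**Lemma A.2.** *Let $b\ge0$ and $\beta>0$. There is a rule choosing $a_i\in[0,b]$ from $x_1,\dots,x_{i-1}$ such that, for all $x_1,\dots,x_n\in[-\beta,\beta]$ and $a^*\in[0,b]$,*
$$\sum_ix_i(a^*-a_i)\le2\beta\sqrt n\,(a^*\log n+b/n).$$

*Proof.* We may assume $b>0$ and, by continuity, $a^*>0$. Let $\eta=1/(2\beta\sqrt n)$, $a_1=b/n$ and $a_{i+1}=\min\{b,a_ie^{\eta x_i-\eta^2\beta^2}\}$.

The function $\Phi(a)=a-a^*\log a$ is minimized at $a^*$ and increases beyond it, so clipping at $b$ cannot increase it. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$\Phi(a_{i+1})-\Phi(a_i)\le\eta x_i(a_i-a^*)+a^*\eta^2\beta^2.$$
Summing gives $\eta\sum_ix_i(a^*-a_i)\le\Phi(a_1)-\Phi(a^*)+a^*/4\le b/n+a^*\log n$. ∎

## B Proofs

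### B.1 Proof of Theorem 3.3

Write $h=p-u$. Since $\kappa\ge\varepsilon/3$, we have $\Delta\le C(s+\tau)$.

Given $p$ and the query $v$ of a group, its honest replies are independent with mean $\kappa\,v\cdot p$. Each corrupted reply differs from this mean by at most 2. By Chebyshev's inequality, all 21 estimates satisfy $|\hat v-v\cdot h|\le\Delta$ with probability at least $0.99$. This settles the case $p=u$.

Now let $\|h\|_1\ge C\rho_0$ with $C$ large. It suffices to show that, with probability at least $0.9$, some tested query has $|v\cdot h|>2\Delta$.

If $\|h\|_2>4\Delta$, Lemma A.1(a) provides such a query with probability at least $1-(13/16)^{20}>0.98$. This covers the cases $\tau<s$ and $e_S\ge e_C$, in which $\rho_0\ge(s+\tau)\sqrt d/2$. If $m>n'/2$, then $\rho_0\ge\tau\ge c$, and no distribution is at distance $C\rho_0$. We may therefore assume
$$s\le\tau,\qquad e_S<e_C,\qquad m\le n'/2,\qquad\|h\|_2\le C\tau.$$

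**Step 1: pairs.** Write $p_{2l-1}-p_{2l}=g_lb_l$, with $g_l\ge0$ and $b_l=\pm1$, breaking ties at random. Under the random permutation, $\mathbb E[h_2\mid h_1]=-h_1/(d-1)$. Jensen's inequality then gives $\mathbb Eg_l\ge\|h\|_1/d$. Also $\mathbb Eg_l^2\le4\|h\|_2^2/d$.

For $d\ge4$, conditioning on the two entries placed in one pair multiplies the mean of any other $g_l$ by at most $\frac{d(d-1)}{(d-2)(d-3)}\le1+C/d$. So each covariance is at most $C\|h\|_2^2/d^2$, and $\operatorname{Var}\|g\|_1\le C\|h\|_2^2$. With probability at least $0.99$,
$$\|g\|_1\ge\|h\|_1/3-C\tau.\tag{3}$$

From now on, condition on the set of corrupted users and on the unordered pair of probabilities in each position. Then $g$ is fixed, $\|g\|_2\le C\tau$, and the $b_l$ are independent uniform signs.

**Step 2: the first-round estimate.** The honest replies of group 21 can be generated as follows. Independently of everything else, user $i$ is placed in class $l$ with probability $\kappa g_l$, and then replies $b_l\sigma_{il}$. With the remaining probability, the user replies with a fresh uniform sign. This gives the correct conditional mean $\kappa\sum_lg_lb_l\sigma_{il}$.

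Let $\Gamma_l$ be the size of class $l$ divided by $\kappa n'$. Then
$$\hat g_l=\Gamma_lb_l+\xi_l,\qquad \xi_l=o_l+\sum_{l'\ne l}R_{ll'}b_{l'},\qquad R_{ll'}=\frac1{\kappa n'}\sum_{i\in\text{class }l'}\sigma_{il}\sigma_{il'},$$
where $o$ collects the corrupted replies and the fresh signs.

The honest contributions to $\xi_l$ are centered and uncorrelated, so their sum has second moment at most $Cs^2$. By Lemma A.1(b), whatever the coalition sends, its contribution has expected squared norm at most $Cm(m+d)/(\varepsilon n)^2\le C(\tau^2+s^2d)$. As $a=\tau/\sqrt d+s$,
$$\mathbb E\|\xi\|_2^2\le Cda^2,\qquad \mathbb E\sum_{l'\neq l}R_{ll'}^2\le Ca^2.\tag{4}$$

For the second-round query, $v\cdot h=\mathrm I+\mathrm{II}$, where
$$\mathrm I=\sum_lg_lb_l\big[\varphi(\xi_l+\Gamma_lb_l)-\varphi(\xi_l)\big],\qquad \mathrm{II}=\sum_lg_lb_l\varphi(\xi_l).$$

**Step 3: the term I is large.** Let $\bar\Gamma_l=\min\{\Gamma_l,g_l\}$. The function $\varphi$ is increasing, with $\varphi'(x)=a/(a+|x|)^2$. By Cauchy–Schwarz,
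$$\mathrm I\ge\sum_l\frac{a\,\bar\Gamma_l^2}{(a+|\xi_l|+g_l)^2}\ge\frac{a\,(\sum_l\bar\Gamma_l)^2}{3(da^2+\|\xi\|_2^2+\|g\|_2^2)}.$$

We have $\mathbb E\Gamma_l\in[g_l/2,g_l]$ and $\operatorname{Var}\Gamma_l\le g_l/(\kappa n')$. Hence $\sum_l\bar\Gamma_l\ge\|g\|_1/2-\sum_l|\Gamma_l-\mathbb E\Gamma_l|$, and the last sum has mean at most $\sqrt{d/(\kappa n')}\le Cs\sqrt d$. Moreover $\|g\|_2^2\le Cda^2$. By (4) and Markov's inequality, with probability at least $0.98$,
$$\mathrm I\ge c\,(\|g\|_1-Cs\sqrt d)_+^2/e_S.\tag{5}$$

**Step 4: the term II is small.** Let $\mathcal F$ be generated by the public coins, the classes, the fresh signs, and the coalition's data and coins. Both $o$ and $R$ are $\mathcal F$-measurable. Only the coalition's data carry information about $b$, and their likelihood factorizes over the pairs. So, given $\mathcal F$, the $b_l$ are independent, with some means $r_l$.

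The quantity $\mathbb E|r_l|$ is the total variation distance between the laws of the coalition's data under $b_l=1$ and $b_l=-1$. Subadditivity of the squared Hellinger distance gives
$$\mathbb E|r_l|\le\sqrt{2m}\,\big|\sqrt{p_{2l-1}}-\sqrt{p_{2l}}\big|\le\sqrt{2md}\,(|h_{2l-1}|+|h_{2l}|),$$
where we used $|\sqrt{p_j}-d^{-1/2}|\le\sqrt d\,|h_j|$. Therefore
$$\sum_lg_l\,\mathbb E|r_l|\le3\sqrt{md}\,\|h\|_2^2\le C\tau^2d/e_C.$$

It remains to bound $Y=\sum_lg_l(b_l-r_l)\varphi(\xi_l)$. Fix $l\ne l'$, and condition on $\mathcal F$ and on all other signs. Then $\xi_l$ depends only on $b_{l'}$, and $\xi_{l'}$ only on $b_l$. The corresponding cross term of $Y^2$ has conditional mean
$$g_lg_{l'}\,\mathbb E[(b_{l'}-r_{l'})\varphi(\xi_l)]\;\mathbb E[(b_l-r_l)\varphi(\xi_{l'})].$$
Since $\varphi$ is $1/a$-Lipschitz, this is at most $g_lg_{l'}|R_{ll'}R_{l'l}|/a^2$. By the inequality $2xy\le x^2+y^2$ and (4),
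$$\mathbb EY^2\le\|g\|_2^2+a^{-2}\sum_{l\ne l'}g_l^2\,\mathbb ER_{ll'}^2\le C\tau^2.$$
Thus $|\mathrm{II}|\le C(\tau+\tau^2d/e_C)$ with probability at least $0.99$.

**Conclusion.** Combining this with (3) and (5), with probability at least $0.9$,
$$v\cdot h\ge\frac{c\,(\|h\|_1-C\tau-Cs\sqrt d)_+^2}{e_S}-C\Big(\tau+\frac{\tau^2d}{e_C}\Big).$$
We have $\rho_0\ge\tau+s\sqrt d$ and $\rho_0^2/e_S\ge\tau+\tau^2d/e_C$. So the right side exceeds $2\Delta$ when $\|h\|_1/\rho_0$ is a large enough constant. ∎

### B.2 Proof of Theorem 3.5

If $\tau\le s$ or $s\sqrt d\ge1$, the claim follows from Lemma A.1(f). This includes the case $m\le\sqrt n$.

The rest of the proof uses the definition of $\tau$ only through $\gamma\ge\varepsilon\tau/2$. If $\tau>d^{-1/2}$, we may therefore replace it by $d^{-1/2}$, for which (1) is still at least 1. So assume
$$s\le\tau\le d^{-1/2},\qquad m\ge Cd\log n.$$

We construct an ideal transcript, and show that the coalition can reproduce it both under $u$ and under a random distribution far from $u$.

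#### Step 1: parameters and prior

Let $L=\lceil C_0\log n\rceil$, with $C_0$ a large constant. The constants $c,C$ below do not depend on $C_0$. The constant in the hypothesis on $m$ is chosen after $C_0$. Set
$$B=\frac{\tau\sqrt d}{L^4},\qquad\delta=L^2B+\sqrt L\,e_C,\qquad K=\min\Big\{\delta,\max\Big\{B,\frac{sd}{L^4}\Big\}\Big\},$$
$$k=\frac{B^2}{K^2},\qquad w=\frac{B^2}{\min\{\delta,B\sqrt d\}},\qquad\mu^2=\frac{wK}{L^8}.$$
Here $\mu$ and $\delta$ will be the sizes of the small and large deviations, while $K$ and $k$ will be the amplitude and density of the mask. Our assumptions give
$$\delta\le\tfrac1{16},\qquad B\le K\le\min\{\delta,B\sqrt d\},\qquad \tfrac1d\le k\le1,\qquad\mu\le B/L^4.\tag{6}$$

We also have
$$\mu\ge c\rho_0/L^{11}.\tag{7}$$
Indeed, $s\le\tau$ implies both $\rho_0^2\le C\tau^2d$ and $\rho_0^2\le Ce_S(\tau+\tau^2d/e_C)$. If $K=\delta$ or $\delta\le2L^2B$, then $wK\ge B^2/(2L^2)$, and the first bound gives (7). Otherwise $K\ge e_S/(2L^4)$ and $\delta\le2\sqrt L\,e_C$. Then $w\ge c(\tau+\tau^2d/e_C)/L^9$, and the second bound gives (7).

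We next define a mask $\psi$ and a compensator $\chi$, both functions on $\mathbb R$. In this construction, $G$ and $G'$ are independent standard Gaussians.

*Dense case, $K=B$.* Let $\psi(g)=Bg/L$ and $\chi(g)=-\mu^2Lg/B$. The jointly Gaussian variables $\mu G'+\chi(G)$ and $\mu G'+\psi(G)$ are uncorrelated, hence independent. So
$$\mathbb E\big[(\mu G'+\chi(G))\,P(\mu G'+\psi(G))\big]=0\tag{8}$$
for every bounded function $P$.

*Sparse case, $K>B$.* Here $K\le sd/L^4$. Choose $g_0$ with $\mathbb P(G>g_0)=k/2$, so that $0\le g_0\le L/2$. Write $x=L(g-g_0)$, and let
$$\psi(g)=\begin{cases}0&x\le0,\\ K(1-\cos x)/2&0<x<\pi,\\ K&x\ge\pi.\end{cases}$$
Let $P_r(z)=T_r(1-2z/K)$, where $T_r$ is the Chebyshev polynomial of degree $r$. Put $c_r=\mathbb EP_r'(\psi(G))$, so $|c_r|\le2r^2/K$. With $\omega$ the standard Gaussian density, define
$$\chi(g)=-\frac{2L\mu^2}{\pi\,\omega(g)}\sum_{r=1}^{L^2}c_r\cos(rx)\quad\text{for }0<x<\pi,$$
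and $\chi(g)=0$ elsewhere.

On this window, $P_r(\psi(g))=\cos(rx)$. Orthogonality of the cosines gives $\mathbb E[\chi(G)\tilde P(\psi(G))]=-\mu^2\,\mathbb E\tilde P'(\psi(G))$ for every polynomial $\tilde P$ of degree at most $L^2$. Apply this to $\tilde P(z)=\mathbb EP(\mu G'+z)$. Gaussian integration by parts in $G'$ then shows that (8) holds for every polynomial $P$ of degree at most $L^2$. On the window we also have $\omega(g)\ge c\,\omega(g_0)\ge ck$, so $|\chi|\le CL^7\mu^2/(Kk)\le w/k$.

*The prior.* Let $V=(G_j,G_j')_{j\le d}$ consist of independent standard Gaussians, each conditioned to lie in $[-L,L]$. Call $j$ *active* if $\psi(G_j)\ne0$. The following hold in both cases.

- Each coordinate is active with probability at most $k$, and $\chi(G_j)=0$ on inactive coordinates.
- On $[-L,L]$ we have $|\psi|\le K$, $|\psi'|\le KL$ and $|\chi|\le w/k$.
- By Lemma A.1(c), the event $\mathcal G$ that at most $6L^2kd$ coordinates are active has probability at least $1-e^{-L^2}$.

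If $\delta\le B\sqrt d$, we *plant spikes*. Given $V$, independently for each $j$, let $J_j=\delta\operatorname{sgn}\chi(G_j)$ with probability $|\chi(G_j)|/\delta$, and $J_j=0$ otherwise. This is possible because $w/k=K^2/\delta\le\delta$. The expected number of spikes is at most $dB^2/\delta^2$, a quantity that is at least 1. So, with probability at least $1-e^{-L^2}$,
$$\#\{j:J_j\ne0\}\le6L^2dB^2/\delta^2.\tag{9}$$
If $\delta>B\sqrt d$, we set $J=0$.

Define the true signal and the masked signal by
$$\theta_j=\mu G_j'+J_j,\qquad\zeta_j=\mu G_j'+\psi(G_j).$$
By (6), $|\zeta_j|\le2K$, so $\zeta$ lies in the box $\mathcal B=[-1/8,1/8]^d$.

#### Step 2: the ideal transcript

In the ideal process, the users of round $t$ reply independently, with laws
$$Qu(y)\,\big(1+\langle f^y,\zeta-M_t\rangle\big).\tag{10}$$
Here $M_t\in\mathcal B$ is the conditional mean of $\zeta$ given the earlier rounds of this same process, so the definition is recursive. By (2), the factor in parentheses lies in $[1/2,3/2]$, and (10) is a probability distribution.

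Fix a round $t$. Let $H$ consist of the public record just before its replies, together with an independent random seed. Number the users who have already spoken in order of rounds. For the $i$th of them, write $f_i=f^{y_i}$, and let $M_{(i)}$ be the center of that user's round. Pad the list to length $n$ with $f_i=0$.

Let $\mathbb P_0$ be the law of $H$ when every reply has law $Qu$. Given $(V,J)$, the law of $H$ has density $\Lambda_H(\zeta)$ with respect to $\mathbb P_0$, where
$$\Lambda_H(z)=\prod_i\big(1+\langle f_i,z-M_{(i)}\rangle\big).$$
This function is log-concave on $\mathcal B$. The logarithm of each factor has partial derivatives bounded by $\beta:=4\varepsilon/d$, and $\beta\sqrt n=4/(sd)$.

Steps 3 and 4 show that, in the ideal process, every $v\in[-1,1]^d$ that is a function of $H$ satisfies
$$\|\langle v,\zeta-M_t\rangle\|_{(L)}\le C\tau/L,\qquad\|\langle v,\theta\rangle\|_{(L)}\le C\tau/L.\tag{11}$$

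#### Step 3: the masked signal concentrates around $M_t$

In the sparse case the posterior need not be log-concave, so we dominate it by a measure that is. Let $\lambda=L/(sd)$ and
$$\tilde\Lambda_H(z)=\sup_{z'\in\mathcal B}\Lambda_H(z')\,e^{-\lambda\|z'-z\|_1}.$$
Then $\tilde\Lambda_H\ge\Lambda_H$, and $\log\tilde\Lambda_H$ is concave and $\lambda$-Lipschitz in $\ell_1$. We claim that
$$\mathbb E_0\tilde\Lambda_H(z)\le e^2\quad\text{for every }z\in\mathcal B.\tag{12}$$

For each coordinate $j$, run two copies of the rule of Lemma A.2, with $b=1/8-z_j$ and $b=1/8+z_j$. Call their outputs $a_{ij}^+$ and $a_{ij}^-$, and put $z^{(i)}_j=z_j+a_{ij}^+-a_{ij}^-$. Then $z^{(i)}\in\mathcal B$. After reply $i$, feed the two copies the $j$th partial derivative of $\log(1+\langle f_i,\cdot-M_{(i)}\rangle)$ at $z^{(i)}$, with signs $+$ and $-$ respectively.

Given $z'\in\mathcal B$, use the positive and negative parts of $z_j'-z_j$ as comparators. By concavity and Lemma A.2,
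$$\log\Lambda_H(z')-\sum_i\log\big(1+\langle f_i,z^{(i)}-M_{(i)}\rangle\big)\le2\beta\sqrt n\Big(\|z'-z\|_1\log n+\frac d{4n}\Big)\le\lambda\|z'-z\|_1+2.$$
Hence $\tilde\Lambda_H(z)\le e^2\prod_i(1+\langle f_i,z^{(i)}-M_{(i)}\rangle)$. Since $z^{(i)}$ is fixed before reply $i$, the product has $\mathbb P_0$-mean 1 by (2). This proves (12).

Now view $\zeta$ as a function of $V$. Let $\Theta$ be the Lipschitz constant of $\psi'$. It is $0$ in the dense case and at most $KL^2/2$ in the sparse case, so $\lambda\Theta\le1/2$. For $V_\alpha=(1-\alpha)V_0+\alpha V_1$ with $\alpha\in[0,1]$,
$$\|\zeta(V_\alpha)-(1-\alpha)\zeta(V_0)-\alpha\zeta(V_1)\|_1\le\tfrac12\Theta\,\alpha(1-\alpha)\|V_1-V_0\|_2^2.$$
It follows that $\log\tilde\Lambda_H(\zeta(V))-\|V\|_2^2/4$ is concave. So Lemma A.1(e) applies to the probability measure $\tilde\pi_H$ obtained by reweighting the prior of $V$ by $\tilde\Lambda_H(\zeta(V))$.

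Let $F(V)=\langle v,\zeta(V)\rangle$. Two points of $\mathcal G$ have at most $12L^2kd$ active coordinates between them. On $\mathcal G$, the function $F$ is therefore Lipschitz with constant
$$\frac{\mu\sqrt d+KL\sqrt{12L^2kd}}d\le\frac{5L^2B}{\sqrt d}=\frac{5\tau}{L^2}.$$
Extend $F$ from $\mathcal G$ to a function $\bar F$ with the same Lipschitz constant and values in $[-1/8,1/8]$. Let $c_H$ be the mean of $\bar F$ under $\tilde\pi_H$. Using $\Lambda_H\le\tilde\Lambda_H$, Lemma A.1(e) and (12),
$$\mathbb E|F-c_H|^L\le\mathbb E_0\,\mathbb E_V\big[|\bar F-c_H|^L\,\tilde\Lambda_H(\zeta(V))\big]+e^{-L^2}\le e^2\Big(\frac{C\tau}{L^{3/2}}\Big)^L+e^{-L^2},$$
where $\mathbb E_V$ integrates over the prior.

Finally, $\langle v,M_t\rangle=\mathbb E[F\mid H]$, and Jensen's inequality gives $\|F-\mathbb E[F\mid H]\|_{(L)}\le2\|F-c_H\|_{(L)}$. Since $\tau\ge n^{-1/2}$, the first bound in (11) follows.

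#### Step 4: no query correlates with the true signal

Let $\theta_j^\circ=\mu G_j'+\chi(G_j)$. Put $\theta^*=\theta$ if spikes are planted, and $\theta^*=\theta^\circ$ otherwise. In both cases $\mathbb E[\theta_j^*\mid V]=\theta_j^\circ$ and $|\theta^*_j|\le2n$. Let $\eta_j=\mathbb E[\theta_j^*\mid H,\theta_1^*,\dots,\theta^*_{j-1}]$. We claim that
$$\mathbb E|\eta_j|\le Cne^{-L^2/4}.\tag{13}$$

We have $\mathbb E|\eta_j|=\mathbb E[\theta_j^*\operatorname{sgn}\eta_j]$. Condition on all prior variables of the coordinates other than $j$. The law of $H$ depends on coordinate $j$ only through $\zeta_j$. The conditional expectation thus equals $\mathbb E[\theta_j^\circ T(\zeta_j)]$, where $T(x)\in[-1,1]$ is the mean of $\operatorname{sgn}\eta_j$ when $\zeta_j=x$.

Suppose a function $P$ satisfies (8), and $P(\mu G'+\psi(G))$ has fourth moment at most $C$ for untruncated Gaussians. Truncation removes an event of probability at most $4e^{-L^2/2}$. So Cauchy–Schwarz gives
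$$|\mathbb E[\theta_j^\circ P(\zeta_j)]|\le Cne^{-L^2/4}.\tag{14}$$
In the dense case, take $P=T$, extended by zero outside $[-1/8,1/8]$. This proves (13).

In the sparse case, let $z^0$ be $\zeta$ with coordinate $j$ set to zero, and let $\mathbf e_j$ be the $j$th basis vector. Then
$$\frac{\Lambda_H(z^0+x\mathbf e_j)}{\Lambda_H(z^0)}=\prod_i(1+xU_i),\qquad U_i=\frac{f_i(j)}{d\,(1+\langle f_i,z^0-M_{(i)}\rangle)}.$$
When $\zeta=z^0$, the $U_i$ are martingale differences bounded by $\beta$. Let $E_r^{(i)}$ be the $r$th elementary symmetric polynomial of $U_1,\dots,U_i$. The identity $E_r^{(i)}=\sum_{i'\le i}U_{i'}E_{r-1}^{(i'-1)}$ and induction give $\mathbb E(E_r^{(i)})^2\le(n\beta^2)^r$. So $T$ is a polynomial whose coefficient of $x^r$ is at most $(4/(sd))^r$ in absolute value.

Let $P$ be the part of $T$ of degree at most $L^2$. Since $8K/(sd)\le8/L^4$, we have $|T-P|\le e^{-L^2}$ on $[-2K,2K]$. For $1\le r\le L^2$ and untruncated Gaussians,
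$$\|\mu G'+\psi(G)\|_{(4r)}\le K+2\mu\sqrt r\le2K,$$
so the fourth-moment condition holds by the triangle inequality. Now (14) proves (13).

By (13) and boundedness, $\|\eta_j\|_{(L)}\le n^{-10}$ when $C_0$ is large. The terms $v_j(\theta_j^*-\eta_j)$ are martingale differences in $j$. Lemma A.1(d) yields
$$\|\langle v,\theta^*\rangle\|_{(L)}\le\frac Ld\,\big\|\,\|\theta^*\|_2\big\|_{(L)}+Ln^{-10}.$$
We always have $\|\mu G'\|_2\le\mu L\sqrt d\le\tau d/L^2$. The remaining part of $\theta^*$ is bounded as follows.

- If spikes are planted, (9) gives $\|J\|_2\le3LB\sqrt d=3\tau d/L^3$.
- Otherwise $w=\tau/L^4$, and on $\mathcal G$ we have $\|\chi(G)\|_2\le\|\chi(G)\|_1\le6L^2wd=6\tau d/L^2$. This also gives $|\langle v,\theta-\theta^*\rangle|\le6\tau/L^2$.

The exceptional events have probability at most $e^{-L^2}$, and contribute at most $CLne^{-L}$ to the norm. This proves the second bound in (11).

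#### Step 5: the coalition reproduces the ideal transcript

Consider two worlds. In both, the coalition plays the strategy of Definition 3.4, with the functions $M_t$ from Step 2.

*Null world.* Here $p=u$. The coalition samples $\zeta$ from the prior and sets $W=\zeta$.

*Alternative world.* Nature samples $\theta$, with average $\bar\theta$, and sets
$$p_j=\frac1d+\frac{\theta_j-\bar\theta}{(1-\gamma)d}.$$
By (6), this is a distribution with $p_j\le2/d$. If no spikes are planted, the coalition takes $\hat J=0$. Otherwise it computes its pooled histogram $\hat p$, and rounds $(1-\gamma)(d\hat p_j-1)$ to the nearest value $\hat J_j\in\{0,\pm\delta\}$. It then samples $G$ from the prior conditioned on $J=\hat J$, and sets $W=\psi(G)-\hat J$. If $\hat J$ has prior probability zero, it sets $W=0$.

The coalition has between $m/4$ and $m$ members, except with probability $2e^{-cm}$. When spikes are planted, (9) and $\delta\ge L^2B$ give
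$$|(1-\gamma)(dp_j-1)-J_j|\le2\mu L+6L^2B^2/\delta\le\delta/4.$$
By Bernstein's inequality, $d|\hat p_j-p_j|<\delta/4$ for all $j$, except with probability $2de^{-c\delta^2m/d}\le2de^{-cL}$. Thus, with probability at least $0.99$, the size limit is respected and $\hat J=J$.

At a cost of $0.01$ in total variation, we may therefore drop the size limit and hand the coalition the true $J$. Since $(G,J)$ is independent of $G'$, the pair $(\theta,\zeta)$ with $\zeta=\theta+W$ then has exactly the prior law.

Each user speaks only once. So, given $(\theta,W)$ and the past, the current speakers are independently corrupted with probability $\gamma$, and the honest ones hold fresh samples. By (2), an honest reply in the alternative world has law $Qu(y)(1+\langle f^y,\theta\rangle/(1-\gamma))$.

Suppose corrupted users could sample from the signed measure $Qu(y)(1+\langle f^y,W-M_t\rangle/\gamma)$, which has total mass 1. The mixture would then equal (10) in both worlds. Using the normalized positive part changes the mixture, in total variation, by $\gamma$ times the negative mass. As $|\langle f^y,W-M_t\rangle|\le1$, this is at most
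$$\mathbb P_{y\sim Qu}\big(|\langle f^y,W-M_t\rangle|>\gamma\big).\tag{15}$$

Couple each world to the ideal process until their first disagreement. The total variation distance is at most the expectation, in the ideal process, of the sum of (15) over all speakers.

Fix a round and a user. Let $v=f^y/(2\varepsilon)$, with $y\sim Qu$ drawn from the independent seed in $H$, and let $v=0$ if that user is not selected. The vector $W-M_t$ is $\zeta-M_t$ in the null world and $\zeta-M_t-\theta$ in the alternative world. Since $\gamma/(2\varepsilon)\ge\tau/4$, Markov's inequality and (11) bound the expectation of (15) by $(C/L)^L\le e^{-L}$.

Rounds without speakers can be merged, so there are at most $n^2$ pairs of a round and a user. The transcripts of the two worlds are therefore within total variation $0.02+2n^2e^{-L}\le0.1$.

#### Step 6: conclusion

The variable $\mu G_j'$ has density at most $1/(2\mu)$. So each difference $|\theta_{2l-1}-\theta_{2l}|$ exceeds $\mu/100$ with probability at least $0.99$. By Markov's inequality, at least half of them do so with probability at least $0.98$. In that case
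$$\|p-u\|_1\ge\frac1d\sum_l|\theta_{2l-1}-\theta_{2l}|\ge\frac\mu{600}.$$

The law of $p$ is exchangeable. Conditionally on its list of probabilities, $p$ is thus a uniformly random relabeling, as in Definition 3.1.

A protocol with separation $\rho\le\mu/600$ would accept with probability at least $0.75$ in the null world and at most $0.27$ in the alternative world. This contradicts Step 5. Hence $\rho>\mu/600$, and (7) completes the proof. ∎

### B.3 Proof of Proposition 4.1

For the upper bound, use only groups 1 to 20 of the verification test. The start of Appendix B.1 shows that they succeed whenever $\|p-u\|_1>4\Delta\sqrt d$.

For the lower bound, Lemma A.1(f) lets us assume, as in Appendix B.2, that $s\le\tau\le d^{-1/2}$ and that $m$ exceeds a large constant. Take $\theta=\zeta=BG'$, with no mask and no spikes. In a one-round protocol, $H$ is independent of $\theta$ and $M_1=0$. Both bounds in (11) then follow from Lemma A.1(e). Steps 5 and 6 apply with $\mu=B$, and give $\rho>\tau\sqrt d/(600L^4)$. ∎
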